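# Fooling Bohr Sets with Bias Quasi-Polynomial in the Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

A rank $d$ Bohr set in $\mathbb Z_N$ is the solution set of $d$ conditions $\alpha_jx \bmod N\in I_j$, where the $I_j$ are intervals of arbitrary lengths. Akavia showed that every $\varepsilon/(4\ln N)^d$-biased set has $\varepsilon$-discrepancy on all such sets. We ask whether the bias must be exponentially small in the rank. Writing $L=\log_2(2d/\varepsilon)$, and $\omega(N)$ for the number of distinct prime factors of $N$, we prove:

1. Bias $\exp(-\omega(N)(L/\varepsilon)^{O(1)})$ suffices. For fixed $\varepsilon$, and $N$ a prime or a prime power, this is quasi-polynomial in $d$ and independent of $N$.
2. For every $N$, bias $\exp(-(\lambda+L)^{O(1)})$ suffices if the complements of the intervals have total length at most $\lambda N$. No bound polynomial in $\varepsilon/d$ suffices, even for $\lambda=2$.

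For fixed error and bounded $\omega(N)$, we obtain explicit discrepancy sets of size $\mathrm{poly}(\log N)\cdot\exp(\mathrm{polylog}\,d)$. A central tool is an inequality, derived from the product formula for rational numbers, which limits how periodic sets with a sparse union can overlap.

## 1 Introduction

Let $\mu$ be the uniform distribution on $\mathbb Z_N$. A distribution $\nu$ is *$\delta$-biased* if $|\mathbb E_\nu e^{2\pi i\alpha x/N}|\le\delta$ for all $\alpha\ne0$. Its *discrepancy* on a set $B$ is $|\nu(B)-\mu(B)|$. We identify a sample set, possibly with multiplicities, with the uniform distribution on it. A *rank $d$ Bohr set* is a set
$$B=\{x\in\mathbb Z_N:\ \alpha_jx \bmod N\in I_j\text{ for }j=1,\dots,d\},$$
where the $I_j$ are nonempty intervals, which may wrap around zero.

Akavia [Aka10] proved that bias $\varepsilon/(4\ln N)^d$ implies discrepancy at most $\varepsilon$ on these sets. She used the case $d=2$ to derandomize the search for significant Fourier coefficients. Her explicit sets have size exponential in $d$, while random sets of size $O(d\log N/\varepsilon^2)$ suffice, and she left this gap open.

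We ask whether small bias is to blame for the gap: *how small must the bias be, as a function of the rank?* The question is delicate because the intervals may cover almost all of $\mathbb Z_N$. A dense Bohr set can then have very many conditions that all matter, with arbitrary linear relations among their multipliers.

### 1.1 Main Result: Quasi-Polynomially Small Bias

Throughout, $N\ge2$, $0<\varepsilon\le1/2$ and $L=\log_2(2d/\varepsilon)$. The letter $C$ denotes absolute constants.

**Theorem 1.** *If $\delta\le\exp(-\omega(N)(L/\varepsilon)^C)$, then every $\delta$-biased distribution on $\mathbb Z_N$ has discrepancy at most $\varepsilon$ on every rank $d$ Bohr set.*

When the intervals exclude little in total, the factor $\omega(N)$ disappears and the dependence on $\varepsilon$ improves.

**Theorem 2.**

1. *For every $N$, if $\sum_j(1-|I_j|/N)\le\lambda$, then bias $\exp(-(\lambda+L)^C)$ implies discrepancy at most $\varepsilon$ on $B$.*
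2. *For $2\le k\le d$ and all sufficiently large $N$, some $d^{-k}$-biased set has discrepancy at least $(8k)^{-k}/10$ on a rank $d$ Bohr set with $\sum_j(1-|I_j|/N)\le2$.*

Taking $k\approx\log d/\log\log d$ in Part 2 shows that bias $(\varepsilon/d)^{O(1)}$ does not suffice.

**Corollary 3.** *Given $N,d,\varepsilon$ and a bound $\omega\ge\omega(N)$, the following can be done deterministically in time $\mathrm{poly}(\log N)\cdot\exp(\omega(L/\varepsilon)^C)$.*

1. *Construct a sample set with discrepancy at most $\varepsilon$ on all rank $d$ Bohr sets.*
2. *Given oracle access to the indicator $f$ of an unknown rank $d$ Bohr set, list $O(1/\varepsilon)$ frequencies including every $\alpha$ with $|\widehat f(\alpha)|^2\ge\varepsilon$.*

### 1.2 New Tool: Overlaps of Periodic Sets

The *height* of a rational $a/q$ in lowest terms is $\max(|a|,q)$.

**Theorem 4.** *Let $r_1,\dots,r_d$ be nonzero rationals of height at most $e^w$, and let $J_1,\dots,J_d$ be nonempty open arcs of $\mathbb R/\mathbb Z$. Say that $j$ covers $z\in\mathbb R$ if $r_jz\in J_j$. Let $U$ be the periodic set of covered points and $u$ its density. For $z\in U$, let $\Delta(z)$ be the largest logarithm of the height of $r_i/r_j$, over $i,j$ covering $z$. Then*
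$$\mathbb E_{z\in U}\,\Delta(z)\le\log(4d/u)+5wu+2.$$

The heights enter only through $wu$. So in a sparse union, the frequencies covering a typical point have simple ratios, however complicated the frequencies are.

**Remarks and comparison to prior works.**

1. Fix $\varepsilon$. The smoothing behind the Erdős–Turán–Koksma inequality [KN74] removes $N$ from Akavia's bound, giving bias $\exp(-O(d\log\log d))$. Combining it with approximate inclusion–exclusion [LN90] gives $\exp(-\widetilde O(\sqrt d))$. We know of no better earlier bound for arbitrary intervals. Theorem 1 improves on it whenever $\omega(N)\le d^{0.49}$ and $d$ is large.
2. Quasi-polynomial bounds are known for boxes under product measure [EGL+98]; see also [Kor26]. This corresponds to multipliers with no short linear relations.
3. Theorem 1 is an analogue of Bazzi's theorem on CNF formulas [Baz09]. We use Razborov's proof [Raz09], with a simplification due to Wigderson. Part 2 of Theorem 2 adapts the lower bound of [DETT10] for read-once formulas.
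4. Our sieve is a form of Brun's pure sieve, organized like Whitney's broken circuit expansion [Whi32]. A related sieve for composite moduli appears in [HR21]. A split into low rank and high rank is used for linear systems with constant modulus in [CW09].

### 1.3 Paper Organization

Sections 2 and 3 give an overview and preliminaries. Section 4 proves the tools and Theorem 2, Section 5 proves Theorem 1, and Section 6 proves Corollary 3. Section 7 concludes.

## 2 Proof Overview

**Few generators.** Suppose that all multipliers are rational combinations, of small height, of a few elements. The common denominator may be enormous, but each condition involves few primes. The Bohr set is then essentially a CNF whose variables are indexed by primes, and Bazzi's method applies.

**A sieve.** We run inclusion–exclusion over independent multipliers only, absorbing the dependent ones into terms with few generators. This converges quickly if the excluded sets have small total measure.

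**Bounding the total measure.** A dense Bohr set can have excluded sets of large total measure, because they can overlap heavily, as in the example of Duffin and Schaeffer [DS41]. We therefore merge conditions whose multipliers have simple ratios into clusters.

Two clusters are nearly independent if they are much farther apart than their diameters. Merging the pairs at intermediate distance only recreates the problem at a larger scale. Theorem 4 stops this process after one step: in a sparse union, such pairs hardly overlap. A second moment argument then shows that large total measure forces the Bohr set to be sparse.

## 3 Preliminaries

**Notation.** Logarithms without a base are natural, $\mathbb T=\mathbb R/\mathbb Z$, and $e(s)=e^{2\pi is}$. We identify sets with their indicators. It suffices to prove discrepancy $O(\varepsilon)$ and then rescale $\varepsilon$.

After dropping trivial conditions, we write
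$$B=\mathbb Z_N\setminus\bigcup_jE_j,\qquad E_j=\{x:\alpha_jx/N\in J_j\}.$$
Here $J_j\subset\mathbb T$ is an open arc whose endpoints are not values of $\alpha_jx/N$. We can take $|J_j|=1-|I_j|/N$. For $P\subseteq[d]$, put $U_P=\bigcup_{j\in P}E_j$.

Let $\mathrm{Span}_H(\beta_1,\dots,\beta_k)$ be the set of $\alpha$ satisfying $q\alpha=\sum a_i\beta_i$ for some integers $1\le q\le H$ and $|a_i|\le H$. A tuple is *$T$-independent* if it satisfies no nontrivial integer relation with coefficients in $[-T,T]$.

**Definition 5 (Blocks).** A *block of height $H$* is a set $P\subseteq[d]$, together with a *centre* $\beta\in\mathbb Z_N$ and nonzero rational *ratios* $r_j$, $j\in P$, of height at most $H$. We require that $1\mapsto\beta$, $r_j\mapsto\alpha_j$ define a homomorphism on the subgroup of $\mathbb Q$ generated by $1$ and the $r_j$. The *weight* $u_P$ is the density of $\{z\in\mathbb R:r_jz\in J_j\text{ for some }j\in P\}$.

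The *degree* of a character of a product of finite abelian groups is the number of factors on which it is nontrivial.

**Fact 1.** *Let $F$ be a conjunction of conditions on such a product, each depending on at most $s\ge1$ coordinates. For $0<\theta\le1/2$, the squared Fourier coefficients of $F$ of degree above $Cs\log(1/\theta)$ sum to at most $\theta$.*

**Proof:** For $\{\pm1\}^n$ this is the standard consequence of Håstad's switching lemma [LMN93], [O'D14, Sect. 4.4]. We reduce to that case, as in [BOW10].

Draw two independent uniform points, and let $\sigma\in\{\pm1\}^n$ select between them in each coordinate. This turns $F$ into a width $s$ CNF $f(\sigma)$. Orthogonality of characters gives
$$\mathbb E\,\widehat f(S)^2=\sum_{\chi:\ \mathrm{supp}\,\chi\supseteq S}2^{-\deg\chi}|\widehat F(\chi)|^2.$$
So the weight of $F$ above degree $2\ell$ is at most twice the expected weight of $f$ above degree $\ell$. ■

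**Fact 2 (Ball growing; see [LS93]).** *Given at most $d$ points of a pseudometric space and $D>0$, we can partition them into parts, each within distance $DL$ of a central member. The parts can be coloured with at most $L$ colours so that distinct parts of one colour are more than $D$ apart.*

**Proof:** Around an available point, grow a ball in steps of $D$ until the next step would at most double its number of available points. Make the ball a part and postpone that next shell. Repeating this colours at least half the points. Continue with a new colour on the postponed points. ■

## 4 The Tools

### 4.1 Bohr Sets with Few Generators

For a large absolute constant $C_0$, and for $k\ge1$, $H\ge2$, $0<\eta\le1/2$, put
$$M(k,H,\eta)=\exp\big(C_0\log^3(kdH/\eta)\big).$$

**Theorem 6.** *Let $M=M(k,H,\eta)$, and let $\nu$ be $M^{-7k}$-biased.*

1. *If $B$ has rank at most $d$ and its multipliers lie in the $\mathrm{Span}_H$ of at most $k$ elements, then $|\nu(B)-\mu(B)|\le4\eta$.*
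2. *If $s\le k$ disjoint blocks $P_i$ of height $H$ have $M^2$-independent centres, then*
$$\Big|\nu\Big(\bigcap U_{P_i}^c\Big)-\prod(1-u_{P_i})\Big|\le2\eta,\qquad \Big|\nu\Big(\bigcap U_{P_i}\Big)-\prod u_{P_i}\Big|\le2^{s+1}\eta.$$

**Proof:** Since $M$ increases with $k$, we may assume that there are exactly $k$ generators $\beta=(\beta_1,\dots,\beta_k)$. If there are none, use the generator $0$. Write $q_j\alpha_j=a_j\cdot\beta$ with $a_j\in\mathbb Z^k$.

We build a model group that retains the short relations. Greedily choose vectors $v_1,v_2,\dots\in\mathbb Z^k$ with $v_i\cdot\beta=0$, each at Euclidean distance in $(0,M^2]$ from the real span of its predecessors, for as long as possible. Let $V$ be their span and $\pi$ the orthogonal projection onto $V^\perp$. Inside $\mathbb R^k\times\mathbb Z_N$ put
$$\Gamma_0=\{(\pi v,\ v\cdot\beta):v\in\mathbb Z^k\},\qquad \gamma_j=(\pi a_j/q_j,\ \alpha_j).$$
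Let $\Gamma$ be the discrete group generated by $\Gamma_0$ and the $\gamma_j$. Give $X=\mathrm{Hom}(\Gamma,\mathbb T)$ its Haar probability measure.

Each $x\in\mathbb Z_N$ defines the point $(\rho,\alpha)\mapsto\alpha x/N$ of $X$. At these points, $B$ agrees with
$$F(z)=\prod_j\mathbf 1[z(\gamma_j)\notin J_j].$$

Let $\Sigma$ be the set of $(\rho,\alpha)\in\Gamma$ with $|\rho|\le M$ and order at most $M$ modulo $\Gamma_0$. Lemma 8 sandwiches $F$ between polynomials $F^\pm$ with frequencies in $\Sigma$. Their coefficients are at most $\|F^\pm\|_1\le2$ in absolute value. By Claim 7, their nonconstant terms are nontrivial characters of $\mathbb Z_N$, and there are at most $M^{6k}$ of them. Hence
$$|\nu(B)-\mathbb E_XF|\le\eta+2M^{6k}M^{-7k}\le2\eta.$$
The same holds for $\mu$, which proves Part 1.

In Part 2, take the centres as generators. Independence gives $V=0$. By Definition 5, the first coordinate of an element of $\Gamma$ then determines the second. So $X$ is a product of circles, one for each block, and $\mathbb E_XF=\prod(1-u_{P_i})$. This gives the first estimate, and inclusion–exclusion gives the second. ■

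We check that $\Sigma$ is small and contains no further relations.

**Claim 7.** *We have $|\Sigma|\le M^{6k}$, and $(\rho,0)\in\Sigma$ implies $\rho=0$.*

**Proof:** For $(\rho,\alpha)\in\Sigma$, write $m(\rho,\alpha)=(\pi v,v\cdot\beta)$ with $1\le m\le M$. Then $|\pi v|\le M^2$. If $\alpha=0$, the stopping rule forces $\pi v=0$.

In general, subtracting multiples of the $v_i$ in reverse order makes the $V$-component of $v$ have norm at most $\sqrt kM^2/2$. Then $|v|\le M^3$. The pair $(m,v)$ determines $\rho$ and $m\alpha$, and leaves at most $m$ choices for $\alpha$ because $\mathbb Z_N$ is cyclic. Thus $|\Sigma|\le M^2(2M^3+1)^k\le M^{6k}$. ■

We construct the sandwiching polynomials.

**Lemma 8.** *There are real trigonometric polynomials $F^\pm$ with frequencies in $\Sigma$ and $\mathbb E_X(F^+-F^-)\le\eta$, such that $F^-\le F\le F^+$ almost everywhere and at all points of $\mathbb Z_N$.*

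**Proof:** We first control the order modulo $\Gamma_0$. The annihilator $\Omega\subseteq X$ of $\Gamma_0$ is finite. It is the product of its Sylow subgroups, each of exponent at most $H$. Each $\gamma_j$ is nontrivial on at most $\log_2H$ of them.

Let $e_j=\mathbf 1[z(\gamma_j)\in J_j]$ and
$$F_j=\prod_{i<j}(1-e_i)=1-\sum_{i<j}e_iF_i.$$
Put $\theta=\eta/(4d^3)$. On each coset of $\Omega$, truncate $F_i$ to degree $\ell=O(\log H\log(1/\theta))$, obtaining $\widetilde F_i$. By Fact 1, $\|F_i-\widetilde F_i\|_2^2\le\theta$. The frequencies of $\widetilde F_i$ have order at most $H^\ell$ modulo $\Gamma_0$.

Put $g_j=1-\sum_{i<j}e_i\widetilde F_i$. Where $F_j=1$ we have $g_j=1$. So $g_j^2-F_j=(g_j-F_j)^2$, which has mean at most $d^2\theta$. Therefore
$$1-\sum_je_jg_j^2\ \le\ F\ \le\ g_{d+1}^2.\tag{1}$$
Each side has mean error at most $\eta/4$, and frequencies of order at most $H^{2\ell+3}\le M$. This construction works for any arcs.

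We next control $|\rho|$. Put $\kappa=\eta/(12d)$. If $\pi a_j\ne0$, then $\gamma_j$ has infinite order, so $z(\gamma_j)$ is uniform in $\mathbb T$. Enlarging or shrinking these arcs by $\kappa$ at both ends gives $F_{\rm in}\le F\le F_{\rm out}$, with mean gap at most $4d\kappa$. Let $p^-\le F_{\rm in}$ and $p^+\ge F_{\rm out}$ be the functions given by (1).

View $h\in\mathbb R^k$ as the point $(\rho,\alpha)\mapsto\rho\cdot h$ of $X$. Draw its coordinates independently from the Fejér density $\sin^2(\pi Rs)/(\pi^2Rs^2)$, where $R=k^2H/\kappa^2$. With probability at least $1-\kappa$, we have $\|h\|_\infty\le\kappa/(kH)$, and then $h$ moves every $z(\gamma_j)$ by at most $\kappa$. Hence the functions
$$F^\pm(z)=\mathbb E_h\,p^\pm(z+h)\pm\kappa$$
sandwich $F$, with mean gap at most $\eta/2+4d\kappa+2\kappa\le\eta$.

The Fourier transform of the Fejér density is supported in $[-R,R]$, so the frequencies of $F^\pm$ lie in the finite set $\Sigma$. Thus $F^\pm$ agree almost everywhere with trigonometric polynomials. These also sandwich $F$ at the points of $\mathbb Z_N$, because $F$ is constant near each such point. ■

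### 4.2 Sieving by Independent Blocks

**Proof of Theorem 2 Part 1:** Make each $\{j\}$ a block with centre $\alpha_j$ and ratio $1$. Its weight is $|J_j|$. Apply Lemma 9 below with $H=2$ and $K=\lceil3\lambda+L\rceil$. Then $\Phi\le\lambda^K/K!\le2^{-K}e^{2\lambda}\le\varepsilon$. ■

**Lemma 9.** *Partition $[d]$ into blocks of height $H\ge2$. For $K\ge1$, put $\eta'=\varepsilon(4d)^{-K}$ and $T=M(K,H,\eta')^2$. Call a set of blocks independent if its centres are $T$-independent, and let*
$$\Phi=\sum_{S\text{ independent},\ |S|=K}\ \prod_{P\in S}u_P.$$
*If $\nu$ has bias at most $M(K,TH,\eta')^{-7K}$, then $|\nu(B)-\mu(B)|\le\Phi+6\varepsilon$. In particular, bias $\exp(-(K+L+\log H)^C)$ suffices.*

**Proof:** Number the blocks, and write $U_i$ for the union belonging to block $i$. For independent $S$, put
$$\mathcal N(S)=\{i<\min S:\ S\cup\{i\}\text{ is independent}\},\qquad Z_S=\prod_{i\in\mathcal N(S)}(1-U_i),$$
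where $\min\emptyset=\infty$. Splitting according to the first event that occurs gives
$$Z_S=1-\sum_{i\in\mathcal N(S)}U_i\,Z_{S\cup\{i\}}\prod_{i'}(1-U_{i'}).$$
The last product is over those $i'\in\mathcal N(S)$ with $i'<i$ for which $S\cup\{i,i'\}$ is dependent.

Also $B=Y_\emptyset Z_\emptyset$, where $Y_\emptyset$ is the product of $1-U_i$ over the dependent singletons. Iterating $K$ times gives
$$B=\sum_{|S|<K}(-1)^{|S|}Y_S+(-1)^K\sum_{|S|=K}Y_SZ_S,$$
with both sums over independent sets. Here $Y_S$ is $\prod_{i\in S}U_i$ times some factors $1-U_{i'}$ for which $S\cup\{i'\}$ is dependent.

The centre of each such $i'$ lies in the $\mathrm{Span}_T$ of the centres of $S$. So $Y_S$ is a signed sum of $2^{|S|}$ Bohr sets of rank at most $d$, with multipliers in the $\mathrm{Span}_{TH}$ of those centres. There are at most $(2d)^K$ sets $S$. By Theorem 6 Part 1, the means of the first sum under $\nu$ and $\mu$ differ by at most $4\varepsilon$.

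Finally, $0\le Y_SZ_S\le\prod_{i\in S}U_i$. By Theorem 6 Part 2, the second sum has mean in $[0,\Phi+2\varepsilon]$ under both distributions. ■

**Proof of Theorem 2 Part 2:** On $\mathbb T^d=[0,1)^d$, let $e_j=\mathbf 1[z_j<1/d]$ and $W=\sum e_j$. Put
$$\psi=\sum_{|S|=k}\prod_{j\in S}(e_j-1/d)=\sum_{a=0}^k(-1)^{k-a}\binom Wa(1-1/d)^a\binom{d-W}{k-a}d^{a-k}.$$
If $W\ge3k$, the terms are nondecreasing in absolute value, so $\psi\ge0$. Otherwise $|\psi|\le2^W(1+1/d)^d\le2\cdot8^k$.

Thus $\phi=1+\psi/(2\cdot8^k)$ is a probability density. Its nonconstant Fourier coefficients are at most $d^{-k}/2$ in absolute value. It changes the measure of $\{W=0\}$ by
$$(1-1/d)^d\binom dk\frac{d^{-k}}{2\cdot8^k}\ \ge\ \frac{(8k)^{-k}}8.$$

Take $\alpha_j=\lfloor N^{1/(d+2)}\rfloor^j$. For each fixed $T$, these are $T$-independent once $N$ is large, so the points $(\alpha_jx/N)_j$ equidistribute. Approximating $\phi$ in $L_1$ by trigonometric polynomials shows that its pullback to $\mathbb Z_N$ satisfies both estimates up to $o(1)$.

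Now keep each $x$ independently with probability $\phi((\alpha_jx/N)_j)/\max\phi$. By Hoeffding's inequality and a union bound, the resulting set satisfies the same estimates up to $o(1)$. ■

### 4.3 Overlaps of Periodic Sets

**Proof of Theorem 4:** Reflecting arcs, we may assume $r_j>0$. Work on $\mathbb R/n\mathbb Z$, where $n$ is a common denominator.

For uniform $z\in U$, choose a pair $i,j$ attaining $\Delta(z)$. Let $\ell$ be the positive generator of $r_i\mathbb Z\cap r_j\mathbb Z$, and let $s=\min(r_i,r_j)$. Then $\Delta=\log\ell-\log s$. The numerator of $\ell$ is at most $e^{2w}$, and $s\ge e^{-w}$.

Draw a frequency $\xi\in\frac1n\mathbb Z$ with probability $|\widehat U(\xi)|^2/u$, so that $\Pr[\xi=0]=u$. Write $\mathbb E'$ for expectation with the term $\xi=0$ omitted. We estimate $\mathbb E'\log|\xi|$ in two ways.

*The primes.* Fix a prime $p$ and an integer $a$. Let $\mathsf P$ be the projection onto the frequencies with $p$-adic valuation $v_p(\xi)\ge a$, including $0$. It averages over a finite group of translations. If $v_p(\ell)\ge a$, then one of the two chosen sets covering $z$ is invariant under this group, so $\mathsf PU(z)=1$. Consequently
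$$\Pr[v_p(\xi)<a]=1-\langle U,\mathsf PU\rangle/u\le\Pr[v_p(\ell)<a],$$
$$\Pr[\xi\ne0,\ v_p(\xi)\ge a]=\|\mathsf PU-u\|_2^2/u\ge(1-u)^2\Pr[v_p(\ell)\ge a].$$

Multiply by $\log p$ and sum over $p$, using the first inequality for $a\le0$ and the second for $a\ge1$. The first sum compares the logarithms of the denominators of $\xi$ and $\ell$, and the second compares those of their numerators. Subtracting gives
$$\mathbb E'\log|\xi|\ge\mathbb E\log\ell-4wu.\tag{2}$$

*The absolute value.* Let $\kappa(z)$ be the least distance, over all $j$, from $r_jz$ to an endpoint of $J_j$. Then $z+h\in U$ whenever $|h|<\kappa/s$. The set $\{\kappa\le y\}$ has density at most $4dy$, so
$$\mathbb E\log(1/\kappa)\le\log(4d/u)+1.$$

For $h$ with density $\pi\tau e^{-2\pi\tau|h|}$, Parseval's identity gives
$$\mathbb E\frac{\xi^2}{\xi^2+\tau^2}=\Pr[z+h\notin U]\le\mathbb E\,e^{-2\pi\tau\kappa/s}.$$
Integrate against $d\tau/\tau$ over $\tau\ge e^{-w}$. The left side becomes
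$$\mathbb E\tfrac12\log(1+\xi^2e^{2w})\ge\mathbb E'\log|\xi|+(1-u)w.$$
On the right, use $\int_c^\infty e^{-2\pi y}\,dy/y\le\log(1/c)+1$ with $c=e^{-w}\kappa/s\le1$. We obtain
$$\mathbb E'\log|\xi|\le\mathbb E\log s+wu+\log(4d/u)+2.$$
Together with (2), this proves the theorem. ■

## 5 Fooling All Bohr Sets of a Given Rank

### 5.1 The Decomposition

**Parameters.** Define, in order,
$$\zeta=\varepsilon/L^2,\quad \eta=1/(8d^2),\quad t=4\lceil L/\zeta\rceil+3,\quad D_1=12L^2/\zeta,\quad H_1=e^{2D_1L},$$
$$T_1=M(2,H_1,\eta)^2,\quad D_2=\log(H_1T_1),\quad w=(D_1+D_2)L,\quad H=e^w,\quad T_2=M(2,H^2,\eta)^2.$$
Then $t$, $w$ and $\log T_2$ are at most $(L/\varepsilon)^{O(1)}$. Also $H_1,T_1,2H^2\le T_2$.

**Levels.** Levels deal with the small prime factors of $N$. If $N$ is a large prime, they all coincide.

Let $\Pi$ be the least common multiple of the integers up to $T_2^2$, and put $n_b=\gcd(N,\Pi^b)$. Then
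$$n_b\le T_2^{2b\,\omega(N)}.\tag{3}$$
Write $\alpha\equiv_b\alpha'$ if $\Pi^b(\alpha-\alpha')=0$ in $\mathbb Z_N$, that is, if $\alpha\equiv\alpha'$ modulo $N/n_b$.

To work *at level $b$* is to condition on a coset $y+n_b\mathbb Z_N$, identified with $\mathbb Z_{N/n_b}$. This reduces the multipliers modulo $N/n_b$ and translates $J_j$ by $-\alpha_jy/N$.

Let $\nu$ be $\delta$-biased, with $\delta$ as in Theorem 1, and let $b\le t+1$. Expanding the indicator of a coset in characters shows that its probability is within $\delta$ of $1/n_b$, and that the conditional bias is at most $2n_b\delta$. By (3), a large $C$ makes this bias small enough for all uses of Theorem 6 and Lemma 9 below. This is the only place where $\omega(N)$ enters.

We will use the following observation.

(∗) *If $q_j\alpha_j\equiv_b a_j\beta$, with $a_j\ne0$ and $q_j\mid\Pi$, for all $j\in P$, then $P$ is a block at level $b+1$ with centre $\beta$ and ratios $a_j/q_j$.*

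Indeed, $c_0+\sum c_ja_j/q_j=0$ implies $\Pi(c_0\beta+\sum c_j\alpha_j)\equiv_b0$.

**Clusters, blocks and classes.** Define a pseudometric on $[d]$ by
$$\mathrm{dist}(i,j)=\log\min\{\max(q,|a|):\ q\ge1,\ a\ne0,\ q\alpha_i\equiv_t a\alpha_j\}.$$
Apply Fact 2 with $D_1$, and call the parts *clusters*. For each colour, apply Fact 2 with $D_2$ to the centres of its clusters, and merge the clusters within each new part. The merged sets fall into at most $L^2$ *classes*, according to their two colours.

Each merged set $P$ has a central multiplier $\beta_P$ and relations $q_j\alpha_j\equiv_ta_j\beta_P$ with $1\le q_j,|a_j|\le H$. By (∗), it is a block of height $H$ at level $t+1$, with ratios $r_j=a_j/q_j$. We call these the *main blocks*. By construction:

- Different clusters of one main block are more than $D_1$ apart.
- Different main blocks of one class are more than $D_2-2D_1L=\log T_1$ apart.

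Call $P$ *degenerate* if $\beta_P\equiv_{t+1}0$.

**Weights.** For a subset $Q$ of a main block and $y\in\mathbb Z_N$, let $u_Q(y)$ be the density of
$$\{z\in\mathbb R:\ \alpha_jy/N+r_jz\in J_j\text{ for some }j\in Q\}.$$
This is monotone and subadditive in $Q$.

Suppose that $Q$ is a block at level $b$, with ratios proportional to the $r_j$. Then $u_Q(y)$ is its weight on the level $b$ coset of $y$. It is constant on that coset: changing $y$ adds a character of the cyclic group in Definition 5, which amounts to translating $z$.

Call $Q$ *light* at $y$ if $u_Q(y)\le1/w$, and *heavy* otherwise. Call $y$ *crowded* if, in some class, the nondegenerate main blocks that are light at $y$ have total weight above $1+1/\zeta$.

### 5.2 Proof of Theorem 1

**Proof:** The crowded points form a union of level $t+1$ cosets. By Lemma 10 below, they contribute $O(\varepsilon)$ to both $\nu(B)$ and $\mu(B)$.

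Condition on any other level $t+1$ coset. The light nondegenerate main blocks have total weight at most $\Lambda_*=2L^2/\zeta$. Put
$$m=\lceil wL\rceil,\qquad K=\lceil mL+3\Lambda_*+L\rceil,$$
and define independence of main blocks as in Lemma 9. No independent set contains a degenerate block.

If some $m$ heavy blocks are independent, then Theorem 6 Part 2 bounds the conditional probability of $B$ by $(1-1/w)^m+2\eta'=O(\varepsilon)$, under both distributions.

Otherwise every independent set contains fewer than $m$ heavy blocks. Choosing its heavy and light members separately gives
$$\Phi\le(2d)^m\,2^{m-K}\prod_{P\text{ light, nondegenerate}}(1+2u_P)\le(4d)^m2^{-K}e^{2\Lambda_*}\le\varepsilon.$$
By Lemma 9, the two conditional probabilities of $B$ differ by at most $7\varepsilon$.

Finally, the probabilities of the cosets under $\nu$ and $\mu$ differ by at most $n_{t+1}\delta\le\varepsilon$ in total. Summing over cosets proves the theorem. ■

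It remains to show that $B$ contains few crowded points.

**Lemma 10.** *For every $\nu$ with the bias of Theorem 1, $\nu\{y\in B:y\text{ is crowded}\}=O(\varepsilon)$.*

For $i,j$ in one nondegenerate main block, write $i\sim_bj$ if
$$(\Pi/r_i)\alpha_i\equiv_b(\Pi/r_j)\alpha_j.$$
The coefficients here are integers dividing $\Pi^2$. Among the indices with $|J_j|\ge1/d$, the equivalence classes of $\sim_b$ are the *$b$-pieces*. They become coarser as $b$ grows. Claims 11 and 12 below give the properties that we need.

**Proof of Lemma 10:** Fix a class. Let $\Lambda_b(y)$ be the total weight of its $b$-pieces that are light at $y$. Subsets of light sets are light, so $\Lambda_b(y)$ is nonincreasing in $b$. It is at most $d$. The omitted arcs have total length at most $1$. So if this class makes $y$ crowded, then $\Lambda_b(y)\ge1/\zeta$ for every $b$.

By telescoping, some multiple $b$ of $4$ with $b+7\le t$ satisfies
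$$\mathbb E_\nu\log\frac{1+\Lambda_b}{1+\Lambda_{b+4}}\le\zeta.$$
Put $\vartheta=1-\Lambda_{b+4}/\Lambda_b$ where $\Lambda_b\ge1$, and $\vartheta=0$ elsewhere. The logarithm above is at least $\vartheta/2$, so $\mathbb E_\nu\vartheta\le2\zeta$.

By Claim 11(b), the weights of the $b$-pieces are constant on level $b+3$ cosets. Condition on such a coset on which $\Lambda:=\Lambda_b\ge1/\zeta$. Let $\bar\vartheta$ be the conditional mean of $\vartheta$. For each $(b+4)$-piece $R$ in the class, let $R'$ be the union of its light $b$-pieces, and put
$$Y=\sum_RU_{R'}.$$
Note that $Y=0$ on $B$.

*First moment.* By Claim 11(a,b), each nonempty $R'$ is a block of height $H^2$ at level $b+7$, with a $T_2$-independent centre. By Theorem 6, the probability of $U_{R'}$ on the level $b+7$ coset of $y$ is within $2\eta$ of $u_{R'}(y)$. If $R$ is light at $y$, then $R'=R$. Averaging over these cosets gives
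$$(1-\bar\vartheta)\Lambda-1\le\mathbb EY\le\Lambda+1.$$

*Second moment.* Consider the nonempty sets $Q\cap G$, where $Q$ is a light $b$-piece in the class and $G$ is a cluster. By Claim 11(a,b), they are blocks of height $H_1$ at level $b+3$.

Two of them that lie in different $(b+4)$-pieces have $T_1$-independent centres at this level. Within one main block, this is Claim 11(c). Across main blocks, their distance excludes relations with two nonzero coefficients, and Claim 11(a) excludes the others. The union bound, Theorem 6 and Claim 12 give
$$\mathbb E\,Y(Y-1)\le\Big(\sum_{Q,G}u_{Q\cap G}\Big)^2+8d^2\eta\le\frac{\Lambda^2}{(1-2\zeta)^2}+1.$$

Since $\Lambda\ge1/\zeta$, these estimates imply $\mathbb E(Y-\Lambda)^2\le(2\bar\vartheta+O(\zeta))\Lambda^2$. So $B$ has conditional probability at most $2\bar\vartheta+O(\zeta)$. Averaging over cosets gives $O(\zeta)$ for this class, and there are at most $L^2$ classes. ■

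We record the arithmetic of the pieces.

**Claim 11.** *Let $i,j$ lie in a nondegenerate main block $P$.*

*(a) If $c\alpha_i\equiv_tc'\alpha_j$ with $|c|,|c'|\le T_2$, then $cr_i=c'r_j$. Hence $\alpha_i$ is $T_2$-independent at all levels up to $t$, and $r_j/r_i$ has height at most $H_1$ if $i,j$ share a cluster.*

*(b) If $i\sim_bj$ and $r_j/r_i=a/q$ in lowest terms, then $q\alpha_j\equiv_{b+2}a\alpha_i$. Hence any subset of a $b$-piece containing $i$ is a block at level $b+3$, with centre $\alpha_i$ and ratios $r_j/r_i$.*

*(c) If $i\not\sim_{b+1}j$ and $b\le t$, then $\alpha_i,\alpha_j$ are $T_2$-independent at level $b$.*

**Proof:** (a) Multiplying by $q_iq_j$ gives $(ca_iq_j-c'a_jq_i)\beta_P\equiv_t0$. The coefficient has absolute value at most $2T_2H^2\le T_2^2$. If it were nonzero, it would divide $\Pi$, and $P$ would be degenerate.

(b) We have $\Pi/r_j=gq$ and $\Pi/r_i=ga$ for an integer $g$ dividing $\Pi^2$. So $g(q\alpha_j-a\alpha_i)\equiv_b0$, which gives the congruence. Now apply (∗).

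(c) Suppose that $c\alpha_i\equiv_bc'\alpha_j$ is a nontrivial relation with coefficients at most $T_2$. By (a), $cr_i=c'r_j$, so $c\ne0$. Then
$$c\big((\Pi/r_i)\alpha_i-(\Pi/r_j)\alpha_j\big)=(\Pi/r_i)(c\alpha_i-c'\alpha_j)\equiv_b0.$$
Since $c\mid\Pi$, this gives $i\sim_{b+1}j$. ■

We use Theorem 4 to show that the clusters in a light piece are almost disjoint.

**Claim 12.** *If $b\le t-2$ and the $b$-piece $Q$ is light at $y$, then $u_Q(y)\ge(1-2\zeta)\sum_Gu_{Q\cap G}(y)$, the sum being over clusters.*

**Proof:** Consider the periodic subsets of $\mathbb R$ that define the nonzero weights $u_{Q\cap G}(y)$. Any nonempty subfamily has a union of density in $[1/d,1/w]$. On this union, Theorem 4 gives $\mathbb E\Delta\le\log(4d^2)+7\le6L$.

By Claim 11(b), the ratio $r_i/r_j$ has height above $e^{D_1}$ when $i,j\in Q$ lie in different clusters. By Markov's inequality, at most a fraction $\sigma=6L/D_1=\zeta/(2L)$ of the union is covered by two or more sets of the subfamily.

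Keep each set independently with probability $p$, and let $\phi(p)$ be the expected density of the union. If $W(z)$ counts the sets containing $z$, then $\phi(p)=\mathbb E_z[1-(1-p)^{W(z)}]$. Thus $p\phi'(p)$ is the expected density covered exactly once, and
$$p\phi'(p)\ge(1-\sigma)\phi(p).$$

Integrating gives $\phi(1)\ge p^\sigma\phi(p)/p$. At $p=\zeta/d$ we have $\phi(p)/p\ge(1-\zeta)\mathbb EW$. Also $p^\sigma\ge e^{-\zeta}$, because $\log(d/\zeta)\le2L$. The claim follows. ■

## 6 Explicit Sets and Significant Fourier Coefficients

We use two published constructions.

- There are explicit $\delta$-biased sets in $\mathbb Z_N$ of size $\mathrm{poly}(\log N,1/\delta)$ [AIK+90, Kat89].
- For $n\le N$, there is an explicit set of size $\mathrm{poly}(\log N,1/\varepsilon)$ on which every character of $\mathbb Z_N$ has mean within $\varepsilon$ of its mean on $\{0,\dots,n-1\}$ [Aka10, Theorem 2].

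**Proof of Corollary 3:** Part 1 follows from the first construction and Theorem 1.

For Part 2 we run the binary search of [Aka10] on the autocorrelation
$$\rho(y)=\mu(B\cap(B-y))=\sum_\alpha|\widehat f(\alpha)|^2e(\alpha y/N).$$
The set $B\cap(B-y)$ is a rank $2d$ Bohr set. By Part 1, we can estimate any value $\rho(y)$ to within $\varepsilon/24$.

For $s$ a power of two, partition $[0,N)$ into intervals starting at the multiples $c$ of $s$. Put $n=\max(1,\lfloor N/(8s)\rfloor)$ and
$$W(c)=\mathop{\mathbb E}_{0\le y,y'<n}\rho(y-y')\,e(-c(y-y')/N)=\sum_\alpha|\widehat f(\alpha)|^2\Big|\mathop{\mathbb E}_{0\le y<n}e((\alpha-c)y/N)\Big|^2.$$
Since $\sum|\widehat f(\alpha)|^2\le1$, the second construction, with error $\varepsilon/24$, lets us estimate $W(c)$ to within $\varepsilon/8$.

The squared factor is at least $1/2$ when $0\le\alpha-c<s$, and its sum over $c$ is $O(1)$. Keep the intervals whose estimate is at least $\varepsilon/4$. There are $O(1/\varepsilon)$ of them, and they contain all the required frequencies. Starting from $s\ge N$, repeatedly halve $s$ and test the halves of the kept intervals, until $s=1$. ■

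## 7 Conclusions

At fixed error, and for moduli with boundedly many distinct prime factors, bias quasi-polynomial in the rank fools Bohr sets with arbitrary intervals.

**Open questions.** The exponent in Theorem 1 contains $\omega(N)$ and a power of $1/\varepsilon$, and we do not know whether either is necessary. Does bias $\exp(-L^{O(1)})$ suffice for all $N$ and all intervals? Our explicit sets also remain larger than the probabilistic bound $O(d\log N/\varepsilon^2)$. By Theorem 2 Part 2, a guarantee of polynomially small bias alone cannot close this gap.

## References

[AIK+90] M. Ajtai, H. Iwaniec, J. Komlós, J. Pintz, and E. Szemerédi. Construction of a thin set with small Fourier coefficients. *Bull. London Math. Soc.* 22, 1990.

[Aka10] A. Akavia. Deterministic sparse Fourier approximation via fooling arithmetic progressions. *COLT*, 2010. Journal version: *IEEE Trans. Inform. Theory* 60, 2014.

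[Baz09] L. Bazzi. Polylogarithmic independence can fool DNF formulas. *SIAM J. Comput.* 38, 2009.

[BOW10] E. Blais, R. O'Donnell, and K. Wimmer. Polynomial regression under arbitrary product distributions. *Machine Learning* 80, 2010.

[CW09] A. Chattopadhyay and A. Wigderson. Linear systems over composite moduli. *FOCS*, 2009.

[DETT10] A. De, O. Etesami, L. Trevisan, and M. Tulsiani. Improved pseudorandom generators for depth 2 circuits. *RANDOM*, 2010.

[DS41] R. Duffin and A. Schaeffer. Khintchine's problem in metric Diophantine approximation. *Duke Math. J.* 8, 1941.

[EGL+98] G. Even, O. Goldreich, M. Luby, N. Nisan, and B. Veličković. Efficient approximation of product distributions. *Random Structures Algorithms* 13, 1998.

[HR21] H. Helfgott and M. Radziwiłł. Expansion, divisibility and parity. arXiv:2103.06853, 2021.

[Kat89] N. Katz. An estimate for character sums. *J. Amer. Math. Soc.* 2, 1989.

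[KN74] L. Kuipers and H. Niederreiter. *Uniform Distribution of Sequences*. Wiley, 1974.

[Kor26] The inverse of the star discrepancy of Korobov's $p$-sets depends quasi-polynomially on the dimension and the error. arXiv:2612.23944, 2026.

[LMN93] N. Linial, Y. Mansour, and N. Nisan. Constant depth circuits, Fourier transform, and learnability. *J. ACM* 40, 1993.

[LN90] N. Linial and N. Nisan. Approximate inclusion-exclusion. *Combinatorica* 10, 1990.

[LS93] N. Linial and M. Saks. Low diameter graph decompositions. *Combinatorica* 13, 1993.

[O'D14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[Raz09] A. Razborov. A simple proof of Bazzi's theorem. *ACM Trans. Comput. Theory* 1, 2009.

[Whi32] H. Whitney. A logical expansion in mathematics. *Bull. Amer. Math. Soc.* 38, 1932.
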